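# Truthful Elicitation of Gaussian Estimates with Unknown Convex Costs: The Exact Trade-off between Fines and Per-Agent Overpayment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centre needs an estimate of a given precision from agents whose costs and effort it cannot observe. The two-stage mechanism of Papakonstantinou, Rogers, Gerding and Jennings obtains one when the cost functions are convex and do not cross, but with the standard scoring rules it can pay an unbounded multiple of the Vickrey price. We remove both limitations by fusing independent Gaussian estimates. Costs may be any convex functions that vanish only at zero, provided that no agent is indispensable and the outcome is eventually observed. Our mechanism is truthful in dominant strategies, is individually rational in expectation, and reaches the required precision. For any $F>1$, it keeps every payment between $-F$ and $\rho^*(F)$ times the recipient's Vickrey payment, where $\rho^*(F)=1+(1+o(1))/\ln F$ is explicit. This agent-by-agent guarantee is exactly optimal, even for linear costs and randomised mechanisms.

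## 1 INTRODUCTION

A buyer of forecasts seldom knows what they cost to produce, and cannot tell from one forecast how much work went into it. If precision could be inspected, a Vickrey auction [15] would solve the first difficulty. Since it cannot, the payments must also induce the work and an honest report of its result.

Scaled proper scoring rules do this when costs are known [8]. For unknown costs, Papakonstantinou et al. [11] select one agent by a second price auction and scale the rule using the runner-up's costs. They prove that costs and estimates are reported truthfully, that participation is rational, and that the required precision is met. Their proof needs the agents' costs and marginal costs to be ordered. Without this, the conclusion fails: with required precision $1$, costs $\theta^2$ and $1.5\theta$, and the logarithmic rule, the winner supplies only $\sqrt{3}/2$. Moreover, a cheap winner supplies surplus precision, for which the centre must pay. The authors leave open how to minimise that loss and how to buy from several agents. Their journal paper [12] treats several suppliers and unobserved outcomes, but keeps the ordering assumption.

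Later work relaxes other parts of the problem. Braverman and Oshri [1] allow arbitrary costs, but hire one expert for a buyer with a known value for information, and leave aggregation open. Cai et al. [2] use many agents with known costs. Luo et al. [7] allow one private cost parameter with a known distribution. Hu et al. [6] obtain approximate truthfulness when data quality is private but fixed. For a single agent, Hartline et al. [5] optimise bounded scoring rules, and Wu [16] identifies when cutoff payments are optimal. The use of large, rare fines to approach the observable-effort outcome goes back to Mirrlees [9].

Our building block is such a cutoff. The new step is to attach a separate copy of it to every slice of a Vickrey price schedule, and to score one estimate under all the copies at once. In the model of section 2, this gives the following results.

- We obtain the four economic properties of [11] for convex costs that may cross, have kinks and include private capacity limits, by allowing several suppliers. Every payment lies between $-F$ and $\rho^*(F)$ times the recipient's Vickrey payment (theorems 1 and 2).
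- We prove that no mechanism improves this factor, and that no finite factor is possible when $F\le1$ (theorem 3). If only the total payment is constrained, the optimal relative overpayment still has order $1/\ln F$ (theorem 4).
- We give two variants with weaker guarantees. One hires a single agent and needs no convexity, but is priced against a slightly higher precision (theorem 5). The other works in Nash equilibrium without the outcome, when at least two agents are hired (theorem 6).

Sections 2 and 3 give the model and the scoring rules. Section 4 presents the mechanism, section 5 the lower bounds, and section 6 the variants.

## 2 INFORMATION ELICITATION PROBLEM

The centre requires an estimate of $x_0$ with precision at least $\theta_0>0$, and observes $x_0$ later. There are $N\ge2$ risk neutral agents. Agent $i$ privately chooses a precision $\theta_i$ and observes $x_i\sim\mathcal N(x_0,1/\theta_i)$. As in [11], it then believes that $x_0\sim\mathcal N(x_i,1/\theta_i)$, and payments depend on the outcome and the reported estimates only through the errors. The expected payment at zero precision is the limit as $\theta_i\downarrow0$. Errors are independent, so the precision-weighted mean of the estimates has precision $\sum_i\theta_i$.

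Each private cost function $c_i:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $c_i(0)=0$ and $c_i(\theta)>0$ for $\theta>0$. Infinite values represent capacity limits. Let $C_{-i}(t)$ be the least total cost at which the agents other than $i$ can supply precision $t$. We assume that no agent is *indispensable*: $C_{-i}(\theta_0)<\infty$ for all $i$. This is automatic for finite costs.

Let the *quotas* $q_i\ge 0$ minimise $\sum_i c_i(q_i)$ subject to $\sum_iq_i=\theta_0$, with ties broken by a fixed rule. Agent $i$'s Vickrey price schedule is

$$P_i(r)=C_{-i}(\theta_0)-C_{-i}(\theta_0-r)=\int_0^r\lambda_i(z)\,dz,\qquad 0\le r\le\theta_0. \tag{1}$$

Since $C_{-i}$ is continuous, convex and strictly increasing on $[0,\theta_0]$, the marginal price $\lambda_i$ is positive, non-increasing and integrable on $(0,\theta_0)$. We set $\lambda_i(\theta_0+)=0$. The schedule does not depend on $c_i$, and $q_i$ maximises $P_i-c_i$ on $[0,\theta_0]$.

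Our benchmark is the *Vickrey payment* $V_i=P_i(q_i)\ge c_i(q_i)$, which agent $i$ would receive if precision could be inspected. For linear costs, the total $V=\sum_iV_i$ is the second lowest cost of supplying $\theta_0$, the benchmark of [11]. For other costs the two can differ.

## 3 BOUNDED PROPER SCORING RULES

Let $Z$ be standard normal with density $\varphi$, and let $Q(d)=\Pr(|Z|>d)$. A scoring rule is a Borel function $S(y;u)$ of an error $y$ and a reported precision $u>0$. Its expected score under truthful reporting is $g(v)=\mathbb E\,S(Z/\sqrt v;v)$. We call $S$ a *$(\rho,F)$-rule* if $-F\le S\le\rho$ and:

- **(R1)** $\mathbb E\,S(b+Z/\sqrt v;u)\le g(v)$ for all $b,u,v$, with strict inequality when $b\ne0$.
- **(R2)** $g'$ is a continuous, strictly decreasing map of $(0,\infty)$ onto itself, and $g(1)=g'(1)=1$.

The rule is *strict* if (R1) is also strict whenever $u\ne v$.

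For $d>0$, the *cutoff rule* $S_d$ pays $\rho_d$ if $|y|\le d$ and $-F_d$ otherwise, where

$$\rho_d=1+\frac{Q(d)}{d\varphi(d)},\qquad F_d=\frac{1-Q(d)}{d\varphi(d)}-1. \tag{2}$$

A change of variable gives

$$\rho_d-1=2\int_1^\infty e^{d^2(1-s^2)/2}ds,\qquad F_d+1=2\int_0^1e^{d^2(1-s^2)/2}ds.$$

Thus $\rho_d$ falls continuously from $\infty$ to $1$ while $F_d$ rises from $1$ to $\infty$. We define $\rho^*$ on $(1,\infty)$ by $\rho^*(F_d)=\rho_d$. As $d\to\infty$ we have $\rho_d-1\sim2/d^2$ and $\ln F_d\sim d^2/2$, so $\rho^*(F)-1\sim1/\ln F$.

**Table 1.** Rounded values of the trade-off.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $F$ | 1.82 | 7.84 | 74.0 | 1867 |
| $\rho^*(F)$ | 2.31 | 1.42 | 1.20 | 1.12 |

**Lemma 1.** *For every $F>1$ there is a $(\rho^*(F),F)$-rule, and for every $\rho>\rho^*(F)$ there is a strict $(\rho,F)$-rule.*

*Proof.* The cutoff satisfies (R1), because a Gaussian of fixed variance gives $[-d,d]$ the most mass exactly when it is centred. It satisfies (R2), because

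$$g_d(v)=\rho_d-\frac{Q(d\sqrt v)}{d\varphi(d)},\qquad g_d'(v)=v^{-1/2}e^{-d^2(v-1)/2}.$$

For strictness we use the bounded kernel score [4]

$$K(y;u)=2\,\mathbb E\,e^{-(W-y)^2/2}-\mathbb E\,e^{-(W-W')^2/2},$$

where $W,W'$ are independent $\mathcal N(0,1/u)$ variables. If $Y\sim\mathcal N(b,1/v)$ and $\chi$ denotes a characteristic function, then

$$\mathbb E\,K(Y;u)=\sqrt{v/(v+2)}-\int|\chi_Y(t)-\chi_W(t)|^2\varphi(t)\,dt.$$

The integral vanishes only when $(b,u)=(0,v)$, and the first term has derivative $v^{-1/2}(v+2)^{-3/2}$. Hence $3\sqrt3K-2$ is a bounded strict rule satisfying (R2).

Choose $d$ with $F_d<F$ and $\rho_d<\rho$. For small $\eta>0$, the mixture $(1-\eta)S_d+\eta(3\sqrt3K-2)$ is then a strict $(\rho,F)$-rule. ∎

## 4 A MECHANISM FOR UNKNOWN, CROSSING COSTS

Fix a $(\rho,F)$-rule and let $h=(g')^{-1}$. We consider one agent and drop its index. A *contract of size $r$* gives the agent the slices $z\in(0,r)$ of its price schedule, and slice $z$ carries a copy of the rule with weight $\lambda(z)$. The agent's precision is divided among the slices so that all have the same marginal return $\mu$. The total precision needed for this is

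$$T_r(\mu)=\int_0^r h\big(\mu/\lambda(z)\big)\,dz.$$

Concavity gives $ug'(u)\le\rho+F$, so $h(y)\le(\rho+F)/y$ and $T_r(\mu)\le(\rho+F)P(r)/\mu$. By dominated convergence, $T$ is jointly continuous. For $r>0$ it decreases strictly in $\mu$, from $\infty$ to $0$.

For an agent with cost $c$ and quota $q>0$, a *clearing point* is a triple $(r,\mu,\theta)$ with $\mu>0$ and

$$0<r\le q\le\theta=T_r(\mu),\qquad \lambda(r+)\le\mu\le\lambda(r-),\qquad c'_-(\theta)\le\mu\le c'_+(\theta). \tag{3}$$

Lemma 2 shows that one exists. The mechanism runs as follows.

1. **First Stage**
   - The agents report cost functions, from which the centre computes the quotas and the schedules (1).
   - An agent gets no contract and no payment if its quota is zero, or if the others' reports make it indispensable.
   - For every other agent, the centre finds a clearing point for the reported cost, awards a contract of size $r$, and recommends precision $\theta$.

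2. **Second Stage**
   - Each contract holder chooses a precision, and must report an estimate $\hat x$ and a precision $\hat\theta>0$.
   - The centre solves $T_r(\hat\mu)=\hat\theta$ and sets $\hat u(z)=h(\hat\mu/\lambda(z))$. On observing $x_0$, it pays

$$\int_0^r\lambda(z)\;S\!\left(\sqrt{\hat\theta/\hat u(z)}\,(x_0-\hat x);\ \hat u(z)\right)dz. \tag{4}$$

### 4.1 Economic Properties

We establish four properties:

1. Reporting true costs and following the recommendation is dominant.
2. Estimates and precisions are reported truthfully.
3. Each agent expects at least its Vickrey utility.
4. The required precision is reached, with payments in $[-FV_i,\rho V_i]$.

Two lemmas prepare the proofs. The first shows that the mechanism is well defined.

**Lemma 2.** *If $q>0$ maximises $P-c$ on $[0,\theta_0]$, then a clearing point exists.*

*Proof.* Optimality of $q$ gives $0<c'_-(q)\le\lambda(q-)<\infty$ and $\lambda(q+)\le c'_+(q)$. Hence $\mu_0=\max\{c'_-(q),\lambda(q+)\}$ lies in both $[c'_-(q),c'_+(q)]$ and $[\lambda(q+),\lambda(q-)]$. Since $\lambda\ge\mu_0$ on $(0,q)$ and $h(1)=1$, we have $T_q(\mu_0)\ge q$.

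Starting at $(q,\mu_0)$, move $(r,\mu)$ up and to the left along the graph of $\lambda$, with its jumps filled in. Continue vertically if $r$ reaches $0$. Along this path $\mu\to\infty$, so the continuous quantity $\theta=T_r(\mu)$ tends to $0$. Stop when it first equals $q$. On the resulting arc $\theta\ge q$, so $r>0$, and the first two conditions of (3) hold throughout.

Set both one-sided derivatives of $c$ to $+\infty$ to the right of its domain. Then $c'_+$ is upper semicontinuous and $c'_-$ is lower semicontinuous [13, Theorem 24.1]. The subsets $\{\mu\le c'_+(\theta)\}$ and $\{\mu\ge c'_-(\theta)\}$ of the arc are therefore closed, and they cover it.

The first subset contains the starting point, where $\mu=\mu_0$ and $\theta\ge q$. The second contains the end point, where $\mu\ge\mu_0$ and $\theta=q$. As the arc is connected, they share a point, and that point satisfies (3). ∎

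The second lemma shows that (4) is itself a proper scoring rule, and bounds its value. Define

$$\sigma(l,\mu)=\max_{u>0}\,[\,l\,g(u)-\mu u\,].$$

The unique maximiser is $h(\mu/l)$. Since $g(u)\le u$ and $g(1)=1$,

$$\sigma(l,\mu)\le0\ \text{ if }l\le\mu,\qquad 0\le\sigma(l,\mu)\le\rho l\ \text{ if }l\ge\mu. \tag{5}$$

Let $G_r(\theta)$ be the expected value of (4) for an agent who produces precision $\theta$ and reports truthfully. Put $G_0=0$.

**Lemma 3.** *Let $r,\theta>0$. No report earns more than $G_r(\theta)$ in expectation. A false estimate earns strictly less, and so does a false precision if $S$ is strict. Moreover, for all $r\in[0,\theta_0]$, $\theta\ge0$ and $\mu>0$,*

$$G_r(\theta)\le\mu\theta+\int_0^r\sigma(\lambda(z),\mu)\,dz, \tag{6}$$

*with equality exactly when $\theta=T_r(\mu)$.*

*Proof.* Let $r,\theta>0$. For any positive function $w$ with $\int_0^rw=\theta$, the definition of $\sigma$ gives

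$$\int_0^r\lambda\,g(w)\le\mu\theta+\int_0^r\sigma(\lambda,\mu), \tag{7}$$

with equality exactly when $w=h(\mu/\lambda)$ almost everywhere.

Suppose that the agent observes $x$ and reports $(\hat x,\hat\theta)$. The first argument of $S$ in (4) is then Gaussian, with mean $\sqrt{\hat\theta/\hat u(z)}\,(x-\hat x)$ and precision

$$w(z)=\hat u(z)\,\theta/\hat\theta.$$

Whatever the report, these precisions integrate to the true precision $\theta$.

For a truthful report, $w=\hat u$ and $G_r(\theta)=\int_0^r\lambda g(\hat u)$. Hence (7) gives (6) and its equality condition.

For any report, (R1) bounds the expected payment by $\int_0^r\lambda g(w)$, strictly in the stated cases. Applying (7) with the $\mu$ for which $T_r(\mu)=\theta$ bounds this by $G_r(\theta)$.

Finally, $G_r$ is a minimum of affine functions, so $G_r(\theta)-\mu\theta$ is concave, with unique maximiser $T_r(\mu)>0$. Thus (6) holds strictly in the limit $\theta\downarrow0$. The case $r=0$ is immediate. ∎

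**Theorem 1.** *Whatever the other agents do, an agent maximises its expected utility by reporting its true cost, producing the recommended precision, and reporting its estimate and precision truthfully. After a true cost report, a contract holder's optimal precision and estimate report are unique. So is its precision report if $S$ is strict.*

*Proof.* Fix the others' reports. If they make the agent indispensable, it cannot obtain a contract and there is nothing to prove. Otherwise they determine $\lambda$. Any strategy leads to some size $r'$ and precision $\theta'$, and by lemma 3 it yields utility at most $G_{r'}(\theta')-c(\theta')$.

Suppose first that the true cost gives $q>0$, with clearing point $(r,\mu,\theta)$. For all $r'$ and $\theta'$,

$$
\begin{aligned}
G_{r'}(\theta')-c(\theta')
&\le\mu\theta'-c(\theta')+\int_0^{r'}\sigma(\lambda,\mu)\\
&\le\mu\theta-c(\theta)+\int_0^{r}\sigma(\lambda,\mu)
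=G_r(\theta)-c(\theta).
\end{aligned}\tag{8}
$$

The first inequality and the equality come from (6). The second inequality uses two facts from (3). First, $\mu$ is a subgradient of $c$ at $\theta$. Second, $\lambda\ge\mu$ before $r$ and $\lambda\le\mu$ after $r$, so by (5) the integral is largest at $r$.

The right side of (8) is the utility of truthful behaviour. When $r'=r$ and $\theta'\ne\theta$, the first inequality is strict. The claims about reports follow from lemma 3.

Suppose instead that $q=0$, so that truthful behaviour yields $0$. Then $P\le c$ on $[0,\theta_0]$, and hence $\lambda(0+)\le c'_+(0)$. For every finite positive $\mu\le\lambda(0+)$ we have $c(\theta')\ge\mu\theta'$. By (5) and (6), any deviation then yields at most $\rho\int_{\{\lambda>\mu\}}\lambda$. This is zero at $\mu=\lambda(0+)$ if that value is finite, and otherwise tends to zero as $\mu\to\infty$. ∎

**Theorem 2.** *Under truthful behaviour, agent $i$ has expected utility at least $V_i-c_i(q_i)\ge0$, and the fused estimate has precision at least $\theta_0$. Every payment to $i$ lies in $[-FV_i,\rho V_i]$, and its expectation lies in $[V_i,\rho V_i]$. For any $F>1$ we may take $\rho=\rho^*(F)$, or any larger $\rho$ with a strict rule.*

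*Proof.* An agent with zero quota has zero payment and $V_i=0$. Suppose that $q>0$. Taking $w\equiv1$ in (7), with $T_q(\mu)=q$, shows that $G_q(q)\ge P(q)$. Now (8) with $r'=\theta'=q$ gives

$$G_r(\theta)-c(\theta)\ge P(q)-c(q).$$

This is the utility bound. Since $\theta\ge q$, it also gives $G_r(\theta)\ge V_i$.

Summing $\theta_i\ge q_i$ gives the precision. The weights in (4) integrate to $P(r)\le P(q)=V_i$, which gives the range of the payments. The last claim is lemma 1. ∎

For linear costs whose two lowest slopes have ratio $R>1$, the winner's $\lambda$ is constant and our mechanism reduces to that of [11], run with the rule $S$. The expected payments in [11], divided by $V$, are $2R-1$ for the quadratic rule, $4R^{1/3}-3$ for the spherical rule, and $1+\ln R$ for the logarithmic rule. All three are unbounded in $R$, whereas ours is at most $\rho$.

## 5 OPTIMALITY OF THE PAYMENTS

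We now allow mechanisms that need not use scoring rules. After the cost reports, the centre may randomise, and sends each agent a message $\omega$ containing a recommended precision $\theta(\omega)$. Payments may depend on all reports, all errors and the centre's randomisation. An agent told to produce zero precision submits no estimate. All maps are measurable.

Such a mechanism is *valid* if truthful and obedient behaviour is a Nash equilibrium at every cost profile, gives everyone non-negative expected utility, and yields total precision at least $\theta_0$ almost surely. We normalise $\theta_0=1$ and put

$$\alpha_d=\tfrac12\mathbb E(d^2-Z^2)_+,\qquad\beta_d=\tfrac12\mathbb E(Z^2-d^2)_+.$$

The next lemma combines a Neyman–Pearson comparison, of the kind behind cutoff contracts [16], with an observation specific to unknown costs. A very cheap agent can imitate any other and collect its largest prize almost certainly. A bound on expected payments therefore also limits prizes.

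**Lemma 4.** *In a valid mechanism, fix the others' costs and consider an agent with differentiable cost $c$ and expected payment $H$. Suppose that its payments are at least $-B$, and that its expected payment would be at most $A$ if its cost were $\gamma\theta$, for all small $\gamma>0$. Then, for every $d>0$,*

$$\mathbb E[\theta c'(\theta)]+\tfrac12(d^2-1)H\le A\alpha_d+B\beta_d. \tag{9}$$

*Proof.* Let $s_\omega(e)\ge-B$ be the agent's expected payment given $\omega$ and its own error $e$, when it reports cost $c$ and the recommended precision. Let $M_\omega$ be the essential supremum of $s_\omega$.

An agent with cost $\gamma\theta$ could make these reports, produce precision $n$, and shift its estimate by a rational amount depending on $\omega$. Its truthful utility is at most $A$. Letting $\gamma\downarrow0$ therefore gives

$$\mathbb E_\omega\sup_{b\in\mathbb Q}\mathbb E_Z\,s_\omega(b+Z/\sqrt n)\le A.$$

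The Gaussian smoothings of each truncation $\min(s_\omega,L)$ are continuous, and converge to that truncation almost everywhere as $n\to\infty$. So the supremum has lower limit at least $M_\omega$, and Fatou's lemma gives $\mathbb EM_\omega\le A$.

In particular, $s_\omega$ is essentially bounded for almost every $\omega$, so its expectation is differentiable in the precision. Write $s=s_\omega(Z/\sqrt{\theta(\omega)})$. Differentiating the Gaussian density, the first-order condition for obedience is

$$\theta c'(\theta)=\tfrac12\mathbb E_Z[s\,(1-Z^2)].$$

If $\theta(\omega)=0$, we take $s$ to be the constant $s_\omega$, and both sides vanish. In either case,

$$\theta c'(\theta)+\tfrac12(d^2-1)\mathbb E_Zs=\tfrac12\mathbb E_Z[s\,(d^2-Z^2)]\le M_\omega\alpha_d+B\beta_d.$$

Averaging over $\omega$ proves (9). ∎

For $s=S_d(Z)$ the last inequality is an equality. Since $g_d(1)=g_d'(1)=1$, this gives

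$$\tfrac12(d^2+1)=\rho_d\alpha_d+F_d\beta_d. \tag{10}$$

**Theorem 3.** *Let a mechanism be valid for linear costs. Suppose that each agent's expected payment is at most $\rho V_i$, with $\rho$ finite, and that no payment is below $-FV$. Then $F>1$ and $\rho\ge\rho^*(F)$.*

*Proof.* Give agent 1 slope $a<1$ and everyone else slope $1$. Then $V_1=V=1$ and the other Vickrey payments vanish. By individual rationality the others produce nothing, so $X=\mathbb E\theta_1\ge1$. Also $aX\le H\le\rho$, where $H$ is agent 1's expected payment.

With any slope $a'>1$, agent 1 would have $V_1=0$ and hence zero utility. It must not gain by imitating slope $a$, so $H\le a'X$. It follows that $a\le H/X\le1$.

Lemma 4 applies with $A=\rho$ and $B=F$, giving

$$X\left[a+\tfrac12(d^2-1)\frac HX\right]\le\rho\alpha_d+F\beta_d.$$

As $a\uparrow1$, the bracket tends to $(d^2+1)/2>0$. Using $X\ge1$ and (10), we obtain

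$$(\rho-\rho_d)\alpha_d\ge(F_d-F)\beta_d\qquad\text{for all }d>0.$$

If $F\le1$, this forces $\rho\ge\rho_d$ for every $d$, which is impossible. Otherwise, choosing $d$ with $F_d=F$ gives $\rho\ge\rho^*(F)$. ∎

A centre might care only about its total bill. This relaxation cannot change the order of the overpayment.

**Theorem 4.** *Let a mechanism be valid for the costs of section 2. Suppose that its total expected payment is at most $(1+\varepsilon)V$, and that no payment is below $-FV$. Then $\varepsilon\ge(2/11-o(1))/\ln F$ as $F\to\infty$.*

*Proof.* We may assume that $\varepsilon\le1$. Give agents 1 and 2 linear costs with slopes $a$ and $t$, and give any others zero capacity. Then $V=\max(a,t)$.

Let $U_i(a,t)\ge0$ and $X_i(a,t)$ be the expected utilities and precisions, so that $X_1+X_2\ge1$. Each type can imitate every other, so $U_i$ is convex in agent $i$'s slope, with subgradient $-X_i$, as in [10].

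At $(a,a)$ the total cost is at least $a$, so $U_2(a,a)\le\varepsilon a$. Consequently,

$$\int_a^\infty X_2(a,t)\,dt\le\varepsilon a,\qquad X_2(a,2a)\le\varepsilon.$$

By Tonelli's theorem,

$$\int_1^2\!\int_{t/2}^tX_2(a,t)\,da\,dt\le\int_{1/2}^2\varepsilon a\,da=\frac{15\varepsilon}8.$$

Hence, for some $t\in[1,2]$, the inner integral is at most $5\varepsilon t/4$. For this $t$,

$$U_1(t/2,t)\ge\int_{t/2}^tX_1(a,t)\,da\ge t/2-5\varepsilon t/4.$$

At $(t/2,t)$, agent 1's expected cost is at least $t(1-\varepsilon)/2$. Its expected payment is therefore $H\ge t(1-7\varepsilon/4)$.

Apply lemma 4 there, with $A=(1+\varepsilon)t$, $B=Ft$ and $d\ge1$. We have $\alpha_d=\beta_d+(d^2-1)/2$ and $\beta_d=d\varphi(d)-(d^2-1)Q(d)/2\le d\varphi(d)$. Dividing (9) by $t$ thus gives

$$\frac{1-\varepsilon}2\le\frac{11}8\varepsilon d^2+(2+F)\,d\varphi(d).$$

With $d^2=2\ln F+2\ln\ln F$, the last term tends to zero, and the claim follows. ∎

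## 6 TWO VARIANTS

### 6.1 A Single Supplier

If only one agent may be hired, as in [11], the natural benchmark is the second lowest value $p$ of $c_i(\theta_0)$. In that case no valid mechanism for all convex costs keeps expected payments at most $\rho p$ and fines at most $Fp$, for finite $\rho$ and $F$.

To see this, let $\theta_0=1$ and give everyone the cost $\theta^k$. Some agent must produce $\theta\ge1$. Summing (9) over the agents with $d=1$ then gives $k\le N(\rho+F)\varphi(1)$, which fails for large $k$. An arbitrarily small slack in the benchmark removes this obstacle.

**Theorem 5.** *Let the costs be finite, non-decreasing, lower semicontinuous, unbounded, and positive for $\theta>0$. They may cross, be non-convex and include fixed costs. For any $\delta,\varepsilon>0$, there is a single-supplier mechanism that is truthful in dominant strategies, strictly proper and individually rational, and that induces precision above $\theta_0$. Its payments lie in $[-F'p_\delta,(1+\varepsilon)p_\delta]$, where $p_\delta$ is the second lowest value of $c_i((1+\delta)\theta_0)$ and $F'$ depends only on $\delta$ and $\varepsilon$.*

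*Proof.* As $d\to\infty$,

$$\frac{g_d(1+\delta)-1}{\rho_d-1}=1-\frac{Q(d\sqrt{1+\delta})}{Q(d)}\to1.$$

The mixture in lemma 1 therefore gives a strict $(\rho,F)$-rule with $\rho-1\le(1+\varepsilon)(g(1+\delta)-1)$.

We run a second price auction over an ordered family of contracts, a device also used in [1, 3]. From the reports, compute

$$t_i=\min_{\theta>\theta_0}\frac{c_i(\theta)}{g(\theta/\theta_0)-1}>0.$$

The minimum exists because the ratio is lower semicontinuous and diverges at both ends. The lowest $t_i$ wins. With $t$ the second lowest value, the winner receives

$$t\left[S\big(\sqrt{\theta_0}\,(x_0-\hat x);\hat\theta/\theta_0\big)-1\right].$$

This payment is strictly proper. Winning is thus worth $\max_\theta\{t(g(\theta/\theta_0)-1)-c_i(\theta)\}$, which is attained because $g$ is bounded and $c_i$ is unbounded. With $t_i$ computed from the true cost, this value is non-negative if $t\ge t_i$ and non-positive if $t\le t_i$. The winner's report does not affect $t$, so truthful reporting is dominant and individually rational.

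Every $\theta\le\theta_0$ gives negative utility, so the winner chooses $\theta>\theta_0$. Finally, $t\le p_\delta/(g(1+\delta)-1)$, which gives both payment bounds. ∎

### 6.2 An Unobserved Outcome

Without $x_0$, an agent can be scored against its peers [8, 12]. Fourier deconvolution, as used in density estimation [14], removes the effect of the peers' noise exactly.

**Theorem 6.** *For every $\varepsilon>0$ there is a mechanism that never uses $x_0$ and has the following property. At each cost profile of section 2 with at least two positive quotas, truthful and obedient behaviour is a Nash equilibrium. This equilibrium is individually rational, reaches precision $\theta_0$, and pays agent $i$ between $V_i$ and $(1+\varepsilon)V_i$ in expectation.*

*Proof.* Let $\kappa$ be the probability density proportional to $\int_{|y|}^\infty t^{-5}\sin^6t\,dt$. It is even and strictly decreasing in $|y|$. Its derivative is proportional to $y(\sin y/y)^6$, so its Fourier transform has compact support.

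Choose $d$ with $\rho_d<1+\varepsilon$, and let $f$ be the convolution of $\mathbf 1_{[-d,d]}$ with $\kappa(\cdot/\eta)/\eta$. Then $f$ is even and decreases to zero in $|y|$, so it is a positive mixture of indicators of centred intervals. As in lemma 1, an increasing affine transformation $S$ of $f$ satisfies (R1) and (R2). As $\eta\downarrow0$, its normalising constants converge to those of $S_d$ by dominated convergence. So $S\le1+\varepsilon$ for small $\eta$.

Multiplying the compactly supported Fourier transform of $f$ by $e^{v\xi^2/2}$ gives a bounded function $f_v$ with $\mathbb Ef_v(y+\sqrt vZ)=f(y)$. Let $S^{(v)}$ be the same affine transformation of $f_v$.

Run the first stage of section 4 with $S$. For an agent with clearing point $(r,\mu,\theta)$, put $u(z)=h(\mu/\lambda(z))$. Let $\tau$ be the others' total recommended precision. If $\tau=0$, pay nothing. Otherwise let $\bar x$ be the mean of their estimates, weighted by their recommended precisions, and pay

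$$\int_0^r\lambda(z)\,S^{(v(z))}\!\left(\sqrt{\theta/u(z)}\,(\bar x-\hat x)\right)dz,\qquad v(z)=\frac{\theta}{u(z)\,\tau}.$$

Since $u(z)\ge1$ on $(0,r)$, the functions $S^{(v(z))}$ are uniformly bounded.

If the others are truthful and obedient, then $\bar x-x_0$ is an independent $\mathcal N(0,1/\tau)$ variable, whatever cost this agent reported. Averaging over it gives exactly (4) with $\hat\theta=\theta$. Every deviation therefore earns either no payment or the expected payment of a deviation available in section 4. At the stated profiles, truthful behaviour has $\tau>0$, so theorems 1 and 2 complete the proof. ∎

## 7 CONCLUSIONS

With independent Gaussian estimates and an observed outcome, the four economic properties of [11] hold for all the convex costs of section 2, without any ordering. When fines are limited to $F$ times the Vickrey payment, the best agent-by-agent payment factor is exactly $\rho^*(F)$. For linear costs, this determines the least worst-case loss from surplus precision in the two-stage mechanism of [11].

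Two questions remain. For total payments, our lower and upper bounds on the coefficient of $1/\ln F$ are $2/11$ and $1$, and the exact value is open. Without the outcome, theorem 6 neither excludes other equilibria nor bounds fines by a fixed multiple of $V_i$.

## REFERENCES

[1] M. Braverman and G. Oshri, 'Contracting experts with unknown cost structures', arXiv:1404.7239, (2014).

[2] Y. Cai, C. Daskalakis and C. Papadimitriou, 'Optimum statistical estimation with strategic data sources', *Proc. COLT*, (2015).

[3] P. DeMarzo, I. Kremer and A. Skrzypacz, 'Bidding with securities: auctions and security design', *American Economic Review*, 95(4), (2005).

[4] T. Gneiting and A. E. Raftery, 'Strictly proper scoring rules, prediction, and estimation', *Journal of the American Statistical Association*, 102(477), 359–378, (2007).

[5] J. D. Hartline, Y. Li, L. Shan and Y. Wu, 'Optimization of scoring rules', arXiv:2007.02905, (2020).

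[6] Y. Hu, M. J. Wainwright and S. Bates, 'Buying data of unknown quality: statistical information procurement auctions', arXiv:2604.08821, (2026).

[7] Y. Luo, N. B. Shah, J. Huang and J. Walrand, 'Parametric prediction from parametric agents', arXiv:1602.07435, (2016).

[8] N. Miller, P. Resnick and R. Zeckhauser, 'Eliciting informative feedback: the peer-prediction method', *Management Science*, 51(9), (2005).

[9] J. A. Mirrlees, 'The theory of moral hazard and unobservable behaviour: Part I', *Review of Economic Studies*, 66(1), (1999).

[10] R. B. Myerson, 'Optimal auction design', *Mathematics of Operations Research*, 6(1), (1981).

[11] A. Papakonstantinou, A. Rogers, E. H. Gerding and N. R. Jennings, 'A truthful two-stage mechanism for eliciting probabilistic estimates with unknown costs', *Proc. ECAI*, 448–452, (2008).

[12] A. Papakonstantinou, A. Rogers, E. H. Gerding and N. R. Jennings, 'Mechanism design for the truthful elicitation of costly probabilistic estimates in distributed information systems', *Artificial Intelligence*, 175(2), 648–672, (2011).

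[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, (1970).

[14] L. A. Stefanski and R. J. Carroll, 'Deconvolving kernel density estimators', *Statistics*, 21(2), (1990).

[15] W. Vickrey, 'Counterspeculation, auctions, and competitive sealed tenders', *Journal of Finance*, 16(1), (1961).

[16] F. Wu, 'Incentivizing information acquisition', arXiv:2410.13978, (2024, revised 2026).
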